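\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Power}{\mathrm{Power}}

\title{\bf A First-Moment Proof of Asymptotic FDR Control and Power Consistency for Detection of Structural Breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mSTEM procedure of He, Cheng and Zhao detects slope changes and jumps in a piecewise linear signal by testing local extrema of smoothed derivatives. We give a short proof of their limits for its false discovery rate (FDR) and power. The setting is theirs: the smoothed noise is stationary, ergodic and Gaussian; the change points are separated, have positive density and grow in size; and jumps dominate the accompanying slope changes and are tested against the true slopes. Near each change point the proof uses one expectation, given by Rice's formula, and three values of the process. It needs no bound on a supremum and no union bound, so the assumption that the signal grows faster than the square root of the logarithm of the sequence length can be dropped. The same argument covers mixtures of the two types of change point, provided that the second Benjamini--Hochberg step ranks the candidates that survive deletion and divides by the number of candidates before deletion. An example shows that two other readings of that step can exceed the nominal level.
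\end{abstract}

\section{Introduction}

We study the signal-plus-noise model
\[
y(t)=\mu(t)+z(t),\qquad t\in\mathbb R,
\]
in which $\mu(t)=c_j+k_jt$ on $(v_{j-1},v_j]$ and $-\infty=v_0<v_1<\cdots$. Write $a_j=\mu(v_j+)-\mu(v_j)$ for the jump at $v_j$, and $\Delta_j=k_{j+1}-k_j$ for the change of slope.

\begin{definition}
The change point $v_j$ has Type I if $a_j=0$ and $\Delta_j\ne0$, and Type II if $a_j\neq0$. Its size $\beta_j$ is $\Delta_j$ in the first case and $a_j$ in the second.
\end{definition}

He, Cheng and Zhao (2023), cited below as HCZ, smooth the data, attach p-values to the local extrema of the first or second derivative, and apply the procedure of Benjamini and Hochberg (1995) (BH). Their main result gives the exact limit of the FDR and shows that the power tends to one, as the length $L$ of the record and the sizes of the change points grow. It is stated once for each pure type (their Theorems 1 and 2), and then extended as an upper bound to mixtures (their Theorem 3).

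This theory goes back to the STEM algorithm of Schwartzman, Gavrilov and Adler (2011). It was extended to random fields by Cheng and Schwartzman (2017) and to piecewise constant signals by Cheng, He and Schwartzman (2020). The established argument controls suprema of the noise derivatives, so that the observed process is monotone on the sides of a peak and concave near its mode. It makes this hold at all peaks simultaneously, which is the role of the condition $(\log L)/\inf_j\beta_j^2\to0$. It then solves a limiting equation for the BH threshold and compares the random threshold with the solution. According to the account in their main text, HCZ proceed in the same way.

Our tools also have precedents. Green and Taylor (2025) apply the Kac--Rice formula near strong true peaks, with the aim of post-selection inference. The use of the BH cutoff together with uniform convergence of empirical counts follows Storey, Taylor and Siegmund (2004). Ergodic averaging over irregular sets under a mixing assumption goes back to Blum and Hanson (1960) and, for weak mixing, to Jones (1971).

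The present proof differs from the established one in four ways.
1. A first moment replaces the supremum bounds and the union bound, and the logarithmic condition disappears with them.
2. Detection of a change point follows from three values of the process.
3. The limiting FDR is read from an identity, without finding the limit of the BH threshold.
4. One argument treats both types.

Section 2 sets out the framework and two lemmas. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the supplementary sections at the end. Sections S1 and S2 contain the whole proof of the main result, and no result of HCZ is used.

\section{The mSTEM framework}

\subsection{The smoothed signal and noise}\label{sec:model}

Fix a bandwidth $\gamma>0$, let $c=4$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The kernel $w(t)$ is proportional to $\phi(t/\gamma)\mathbf 1\{|t|\le c\gamma\}$ and has integral one. Put $y_\gamma=w*y=\mu_\gamma+z_\gamma$. The following assumptions hold throughout.
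\begin{itemize}
\item The process $z_\gamma$ is a nonzero, centered, stationary, ergodic Gaussian process with $C^4$ paths.
\item Consecutive change points are more than $2c\gamma$ apart, and $J$ of them lie in $U(L)=(-L/2,L/2)$.
\item The location tolerance $b$ satisfies $0<b\le c\gamma$.
\end{itemize}
The signal may depend on $L$. The noise, $\gamma$, $b$ and the level $\alpha\in(0,1)$ are fixed.

We call $W_j=[v_j-c\gamma,v_j+c\gamma]$ the \emph{window} of $v_j$. The parts of $U(L)$ outside the windows are the \emph{gaps}. In the gaps, $\mu_\gamma'(t)$ equals the slope $k(t)$ of $\mu$. For $|s|<2c\gamma$, the function $\mu(v_j+s)$ is a linear function of slope $k_j$ plus $a_j\mathbf 1\{s>0\}+\Delta_js^+$. Therefore
\begin{equation}\label{eq:signal}
\mu_\gamma'(v_j+s)=k_j+a_jw(s)+\Delta_j\int_{-c\gamma}^sw(t)\,dt,\qquad |s|<c\gamma .
\end{equation}

\begin{remark}
These assumptions make three conventions of HCZ explicit. Stationary ergodic Gaussian noise is the standing model of the STEM literature. The limits in HCZ count every rejection in a gap as false, which presupposes $b\le c\gamma$. Finally, their kernel has mass $2\Phi(4)-1$, which they treat as one in the null hypothesis $\mu_\gamma'(t)=k(t)$. We normalize the kernel so that this hypothesis is exact.
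\end{remark}

\subsection{Local extrema of the smoothed derivatives}

There is one test for each type $\tau\in\{\I,\II\}$. It has an observed process $Y_\tau$, a noise $Z_\tau$ and a baseline $B_\tau$:
\[
(Y_\I,Z_\I,B_\I)=(y_\gamma'',\,z_\gamma'',\,0),\qquad (Y_\II,Z_\II,B_\II)=(y_\gamma',\,z_\gamma',\,k(\cdot)).
\]
A \emph{candidate} of test $\tau$ is a point $t\in U(L)$ with $Y_\tau'(t)=0$ and $Y_\tau''(t)\ne0$. These derivatives do not exist at the endpoints of windows, so those points are never candidates. The \emph{height} of a candidate is $Y_\tau-B_\tau$ at a maximum and $B_\tau-Y_\tau$ at a minimum. In the gaps, the candidates and their heights are those of the noise $Z_\tau$.

Let $\lambda_\tau$ be the expected number of local extrema of $Z_\tau$ per unit length. Let $\lambda_\tau F_\tau(u)$ be the expected number of those with height above $u$. In the notation of HCZ these are $E[\tilde m_{Z_\tau}(U(1))]$ and $E[\tilde m_{Z_\tau}(U(1),u)]$. Omitting $\tau$, the classical formulas (Cram\'er and Leadbetter, 1967, Section 11.6) are $\lambda=\pi^{-1}(\Var Z''/\Var Z')^{1/2}$ and
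\begin{equation}\label{eq:F}
F(u)=1-\Phi\Big(\frac{u}{\sigma\sqrt{1-\eta^2}}\Big)+\sqrt{2\pi}\,\eta\,\phi\Big(\frac u\sigma\Big)\Phi\Big(\frac{\eta u}{\sigma\sqrt{1-\eta^2}}\Big),
\end{equation}
where $\sigma^2=\Var Z$ and $\eta=\Var Z'/(\Var Z\Var Z'')^{1/2}\in(0,1)$. For the theorems we need only that $F$ is continuous and strictly decreasing from $1$ to $0$.

The first lemma counts candidates in a window, and the second counts them in the gaps.

\begin{lemma}\label{lem:zeros}
Let $X$ be a centered stationary Gaussian process with $C^1$ paths and positive variance. Let $g_L\to g$ in $C^1(K)$ for a compact interval $K$, and let $|\beta_L|\to\infty$. Suppose that $g$ has exactly $r\ge0$ zeros, all simple and interior to $K$. Then the number $N$ of zeros of $\beta_Lg_L+X$ in $K$ satisfies $E|N-r|\to0$.
\end{lemma}

\begin{lemma}\label{lem:lln}
Let $N$ be a point process of finite intensity $\rho$, obtained from $z_\gamma$ by a measurable rule that commutes with translations. If $G_L\subset U(L)$ is a nonrandom union of $O(L)$ intervals, then
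\[
E\big|N(G_L)-\rho|G_L|\big|=o(L).
\]
\end{lemma}

\subsection{Main ideas}

FDR and power are proportions, so $o(L)$ exceptional candidates do not affect their limits. It is therefore enough to study one window at a time. If $\beta_j$ is large and positive, the process of the matching test is likely to be higher at $v_j$ than at two nearby points on either side. This forces a high local maximum. By Lemma \ref{lem:zeros}, the expected number of all candidates in the window tends to one, so the expected number of \emph{other} candidates tends to zero. The rest is pure noise, which Lemma \ref{lem:lln} counts.

\section{Asymptotic theory for multiple change point detection}

We use the following conditions as $L\to\infty$.

\medskip
\noindent (A1) $\inf_j|\Delta_j|\to\infty$ over the Type I change points.

\noindent (A2) $\inf_j|a_j|\to\infty$ and $\sup_j|\Delta_j/a_j|\to0$ over the Type II change points.
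\medskip

\noindent These are conditions (C1) and (C2) of HCZ with the requirements on $\log L$ removed.

\subsection{Pure Type I or pure Type II change points}

\begin{algo}[Test $\tau$]\label{alg:pure}
Give each of the $m=m_\tau$ candidates the p-value $F_\tau(\text{height})$, and let $R(x)$ be the number of p-values less than $x$. Reject the candidates whose p-values are less than a cutoff. For a fixed threshold $u$, the cutoff is $F_\tau(u)$. For the BH procedure it is
\begin{equation}\label{eq:BH}
\hat x=\ell\alpha/m,\qquad \ell=\max\{i\in\{0,1,\dots,m\}:R(i\alpha/m)\ge i\}.
\end{equation}
Nothing is rejected if $m=0$.
\end{algo}

\subsubsection{Error and power}

A rejection by test $\tau$ is \emph{true} if it lies in $(v_j-b,v_j+b)$ for a change point $v_j$ of type $\tau$, and \emph{false} otherwise. With $R$ rejections, of which $V$ are false, $\FDR=E\{V/(R\vee1)\}$. A change point $v_j$ is \emph{detected} if the test of its type rejects a candidate of the right kind in $(v_j-b,v_j+b)$: a maximum if $\beta_j>0$, a minimum if $\beta_j<0$. The power is $J^{-1}\sum_jP(v_j\text{ is detected})$.

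\subsubsection{Limits of the FDR and the power}

\begin{theorem}\label{thm:pure}
Under the assumptions of Section \ref{sec:model}, suppose that all change points have type $\tau$, that (A1) holds if $\tau=\I$ and (A2) holds if $\tau=\II$, and that $J/L\to A>0$. Put $n=\lambda_\tau(1-2c\gamma A)$.

\noindent (i) For Algorithm \ref{alg:pure} with a fixed threshold $u$,
\[
\FDR\to\frac{nF_\tau(u)}{nF_\tau(u)+A}\qquad\text{and}\qquad\Power\to1 .
\]
(ii) For Algorithm \ref{alg:pure} with the BH cutoff,
\[
\FDR\to\alpha\,\frac{n}{n+A}\qquad\text{and}\qquad\Power\to1 .
\]
\end{theorem}

The cases $\tau=\I$ and $\tau=\II$ are Theorems 1 and 2 of HCZ, with the same limits under weaker growth conditions.

\subsection{Mixtures of Type I and Type II change points}

\begin{algo}\label{alg:mix}
1. Run test II. 2. Delete every candidate of test I at distance less than $2\gamma$ from a point rejected in step 1. 3. Run test I on the surviving candidates. In \eqref{eq:BH}, $R(x)$ now counts survivors, and $m=m_\I$ is still the number of all candidates of test I.
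\end{algo}

Step 3 combines two prescriptions of HCZ. Their Algorithm 3 computes p-values only for survivors, and the threshold formula to which their Theorem 3 refers divides by $m_\I$. Other readings are considered in Section \ref{sec:variants}. The FDR and the power are computed from the pooled rejections of the two tests.

\begin{theorem}\label{thm:mix}
Under the assumptions of Section \ref{sec:model}, suppose that (A1) and (A2) hold, and that the number $J_\tau$ of change points of type $\tau$ satisfies $J_\tau/L\to A_\tau>0$ for both types. Put $A=A_\I+A_\II$ and $n_\tau=\lambda_\tau(1-2c\gamma A)$.

\noindent (i) For Algorithm \ref{alg:mix} with fixed thresholds $u_\I$ and $u_\II$, we have $\Power\to1$ and
\[
\limsup\FDR\le\frac{n_\I F_\I(u_\I)+n_\II F_\II(u_\II)}{n_\I F_\I(u_\I)+n_\II F_\II(u_\II)+A}.
\]
(ii) For Algorithm \ref{alg:mix} with BH cutoffs, we have $\Power\to1$ and $\limsup\FDR\le\alpha$.
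\end{theorem}

Since $1-2c\gamma A\le1-2c\gamma A_\tau$, part (i) implies the bound in Theorem 3(i) of HCZ. Here we read the second $z_\gamma''$ in their denominator as a misprint for $z_\gamma'$.

\section{Discussion}

\subsection{The second BH step for mixtures}\label{sec:variants}

The cutoff applied to the survivors could be computed in two other ways:
\begin{itemize}
\item[(a)] from the survivors alone, with $m$ equal to their number;
\item[(b)] from all candidates of test I, before any deletion.
\end{itemize}
Under either reading, the FDR bound in Theorem 3(ii) of HCZ is false for general stationary ergodic Gaussian noise.

\begin{proposition}\label{prop:counter}
For every $\alpha\in(0,1)$ there are a bandwidth, a noise and signals that satisfy the hypotheses of Theorem \ref{thm:mix} and $(\log L)/\inf_j\beta_j^2\to0$, and for which $\liminf\FDR>\alpha$ under both (a) and (b).
\end{proposition}

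Under (a), deletion can remove mostly low noise peaks, so that the surviving null p-values are too small. Under (b), each jump contributes two small p-values that raise the cutoff and are then discarded. The example has two widely separated frequency bands. It does not decide how (a) and (b) behave for a particular covariance, such as the Gaussian one in the simulations of HCZ.

\subsection{Estimated slopes}

Like the definitions of error and power in HCZ, our results use the true slope $k(t)$ and the true distribution $F_\tau$. They do not address the error made in estimating these.

\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the lemmas}

We use two classical facts.

\emph{Rice's formula} (Aza\"is and Wschebor, 2009, Theorem 3.2 and Proposition 1.20). Let $X$ be as in Lemma \ref{lem:zeros}, let $p$ be the density of $X(0)$, and let $f\in C^1(K)$. Almost surely all zeros of $f+X$ in $K$ are simple. Since $X(s)$ and $X'(s)$ are independent, their expected number is $\int_KE|f'(s)+X'(s)|\,p(f(s))\,ds$.

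\emph{Weak mixing} (Maruyama, 1949; Cornfeld, Fomin and Sinai, 1982, Chapter 14). A continuous stationary Gaussian process is ergodic if and only if its spectral measure has no atoms, and it is then weakly mixing. That is, if $\zeta_t$ is a bounded functional of the path shifted by $t$, then $\int_{-L}^L|\Cov(\zeta_0,\zeta_t)|\,dt=o(L)$.

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
With $f=\beta_Lg_L$, Rice's formula gives
\[
EN\le\int_K|f'|\,p(f)+E|X'(0)|\int_Kp(f).
\]
The second integral tends to zero by bounded convergence. Surround the zeros of $g$ by $r$ disjoint closed intervals on which $g'\neq0$. For large $L$, the function $f$ is monotone on each, so each contributes at most $\int_{\mathbb R}p=1$ to the first integral. Elsewhere $|f|/|\beta_L|$ is bounded away from zero and $|f'|=O(|\beta_L|)$, so the integrand tends to zero uniformly. Hence $\limsup EN\le r$.

At the $2r$ endpoints of these intervals, $f+X$ has the sign of $\beta_Lg$ with probability tending to one. Thus $P(N\ge r)\to1$, and $E|N-r|=EN-r+2E(r-N)^+\to0$.
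\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
For $h,M>0$, let $\xi_t=N((t,t+h])/h$ and $\zeta_t=\min(\xi_t,M)$, so that $E\xi_t=\rho$. A point of $N$ at $s$ contributes $|G_L\cap[s-h,s)|/h\in[0,1]$ to $\int_{G_L}\xi_t\,dt$. This equals $\mathbf 1\{s\in G_L\}$ unless $s$ is within $h$ of one of the $O(L)$ endpoints. Hence $E|N(G_L)-\int_{G_L}\xi_t\,dt|\le ChL$, with $C$ independent of $h$. By weak mixing,
\[
\Var\int_{G_L}\zeta_t\,dt\le L\int_{-L}^L|\Cov(\zeta_0,\zeta_t)|\,dt=o(L^2).
\]
Therefore $\limsup L^{-1}E\big|N(G_L)-\rho|G_L|\big|\le Ch+2E(\xi_0-M)^+$. Let $M\to\infty$ and then $h\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:pure}}\label{sec:proof}

We omit $\tau$. Limits concerning one window are uniform in $j$, because by stationarity the arguments apply along any sequence $j=j(L)$.

\medskip\noindent\emph{Step 1: one window.}
For either type, \eqref{eq:signal} gives
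\[
Y(v_j+s)-B(v_j)=\beta_j\{w(s)+o(1)\}+Z(v_j+s),\qquad|s|<c\gamma,
\]
where the $o(1)$ is nonrandom and tends to zero in $C^2$. Moreover, $B$ varies by $o(|\beta_j|)$ over the window. The function $w'$ has exactly one zero on $[-c\gamma,c\gamma]$, and it is simple. Lemma \ref{lem:zeros} with $X=Z'$ shows that the number $N_j$ of critical points of $Y$ in $W_j$ satisfies $EN_j\to1$. In particular, the at most two windows that contain an endpoint of $U(L)$ hold $O_P(1)$ candidates, and we ignore them.

Fix $x\in(0,1]$ and $0<\varepsilon<\min(b,\gamma/2)$. Let $D_j$ be the event that some candidate within $\varepsilon$ of $v_j$ is of the right kind and has p-value less than $x$. By symmetry, take $\beta_j>0$. At the three points $s=0,\pm\varepsilon$, we have $\{Y(v_j+s)-B(v_j)\}/\beta_j\to w(s)$ in probability, and $w(0)>w(\pm\varepsilon)$. So, with probability tending to one, the maximum of $Y$ over $[v_j-\varepsilon,v_j+\varepsilon]$ is interior and has height at least $\beta_jw(0)/2\to\infty$. It is a candidate because the zeros of $Y'$ are almost surely simple. Hence
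\begin{equation}\label{eq:window}
P(D_j)\to1\qquad\text{and}\qquad E(N_j-\mathbf 1_{D_j})\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: a fixed cutoff.}
Sum the nonnegative variables $1-\mathbf 1_{D_j}$ and $N_j-\mathbf 1_{D_j}$ over $j$, and apply Markov's inequality. At cutoff $x$, the windows then contain $J+o_P(L)$ true rejections and $o_P(L)$ other candidates.

The gaps are $O(L)$ intervals of total length $(1-2c\gamma A)L+o(L)$. Rejections there are false. They are the extrema of $Z$ with p-value less than $x$, which have intensity $\lambda x$ by the definition of $F$. Writing $V(x)$ for the number of false rejections, Lemma \ref{lem:lln} gives, in probability,
\begin{equation}\label{eq:counts}
V(x)/L\to nx,\qquad R(x)/L\to A+nx,\qquad m/L=R(1)/L\to A+n .
\end{equation}
Take $x=F(u)$. Part (i) follows from \eqref{eq:window}, \eqref{eq:counts} and bounded convergence.

\medskip\noindent\emph{Step 3: the BH cutoff.}
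For any list of at most $m$ p-values, the rule \eqref{eq:BH} satisfies
\begin{equation}\label{eq:facts}
mx\le\alpha R(x)\ \Longrightarrow\ x\le\hat x,\qquad\text{and}\qquad m\hat x=\alpha R(\hat x).
\end{equation}
Indeed, if $mx\le\alpha R(x)$, then $i=R(x)$ satisfies $R(i\alpha/m)\ge i$. So $R(x)\le\ell$, and $x\le\hat x$. Applying this to $x=\hat x$, for which $R(\hat x)\ge\ell$, gives $R(\hat x)=\ell$.

Fix $0<x_0<\alpha A/(A+n)$. By \eqref{eq:counts} and \eqref{eq:facts}, $P(\hat x\ge x_0)\to1$. Hence the power tends to one, by \eqref{eq:window} with $x=x_0$. Since $V(x)$ is monotone and its limit is continuous, convergence on finite grids gives $\sup_{0\le x\le1}|V(x)/L-nx|\to0$ in probability. On the event $\hat x\ge x_0$, it follows that
\[
\frac{V(\hat x)}{R(\hat x)}=\alpha\,\frac{V(\hat x)}{m\hat x}=\alpha\,\frac{n\hat x+o_P(1)}{\{A+n+o_P(1)\}\hat x}=\frac{\alpha n}{A+n}+o_P(1).
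\]
Bounded convergence proves part (ii).\qed

\section{Proof of Theorem \ref{thm:mix}}\label{sec:proofmix}

By \eqref{eq:signal}, on the window of $v_j$ we have $Y_\tau'(v_j+s)=\beta_j\{g(s)+o(1)\}+Z_\tau'(v_j+s)$. The $o(1)$ is in $C^1$, and $g$ is given by the following table. All the zeros listed are simple, so Lemma \ref{lem:zeros} applies.
\begin{center}
\begin{tabular}{lll}
\toprule
&$v_j$ of Type I&$v_j$ of Type II\\
\midrule
Test I&$w'$, one zero at $0$&$w''$, two zeros at $\pm\gamma$\\
Test II&$w$, no zero&$w'$, one zero at $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{Test II.} The expected number of its candidates in a Type I window tends to zero. So Section \ref{sec:proof} applies to this test, with $A_\II$ and $n_\II$ in place of $A$ and $n$ in \eqref{eq:counts}. With either kind of cutoff, each Type II change point is detected within distance $\gamma/2$ with probability tending to one. With the BH cutoff, $V_\II\le\alpha R_\II+o_P(L)$.

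\medskip\noindent\emph{Deletion.} Consider a Type II window. The expected number of test I candidates with $|s|\ge3\gamma/2$ tends to zero. The number $N$ of the others satisfies $E|N-2|\to0$, and all of them are deleted on the event $D$ that $v_j$ is detected within distance $\gamma/2$. Since $E(N\mathbf 1_{D^c})\le E|N-2|+2P(D^c)$, the expected number of survivors in the window tends to zero.

A Type I window contains no test II candidate, with probability tending to one. In that case the candidate supplied by \eqref{eq:window} survives, because $c\gamma-\gamma/2>2\gamma$.

Thus, at any fixed positive cutoff, test I detects each Type I change point with probability tending to one and makes $A_\I L+o_P(L)$ true rejections. Only $o_P(L)$ other candidates survive in the windows. Deletion can only lower the count in the gaps, so
\begin{equation}\label{eq:VI}
V_\I(x)\le n_\I xL+o_P(L)\qquad\text{uniformly in }x\in[0,1].
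\end{equation}
Together with the counts for test II, this proves part (i).

\medskip\noindent\emph{The second BH step.} The table and the two lemmas give $m_\I/L\to n_\I+A_\I+2A_\II$ in probability. By \eqref{eq:facts}, the cutoff $\hat x_\I$ exceeds a positive constant with probability tending to one, so the power tends to one. By \eqref{eq:VI} and \eqref{eq:facts},
\[
V_\I(\hat x_\I)\le m_\I\hat x_\I+o_P(L)=\alpha R_\I(\hat x_\I)+o_P(L).
\]
Add the inequality for test II and divide by $R_\I+R_\II\ge AL-o_P(L)$. Taking expectations proves part (ii).\qed

\section{Proof of Proposition \ref{prop:counter}}

This section is not needed for the theorems. We choose a small $A_\II$, then a large frequency $\omega$, and finally let $L\to\infty$. We write $o_\omega(1)$ for a nonrandom quantity that tends to zero as $\omega\to\infty$.

\medskip\noindent\emph{Construction.} Let $\gamma=1/100$ and place change points $20\gamma$ apart, so that $A=5$. Let those of Type II have density $A_\II$, with $a_j=L$ and $\Delta_j=0$. At the others let $a_j=0$ and $\Delta_j=L$.

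Let $X=X_0+X_1$ be a sum of independent centered stationary Gaussian processes. The first has covariance $\psi(t)=\int_1^2\cos(\nu t)\,d\nu$. The second has constant spectral density on $\pm K_\omega$, scaled so that $\Var X''=100$. Here $K_\omega\subset[\omega,\omega+1]$ is a compact interval on which the Fourier transform $\hat w$ has no zero; one exists because $\hat w$ is entire and not identically zero. Also $\hat w>0$ on $[1,2]$. Dividing the spectral density of $X$ by $\nu^2\hat w(\nu)^2$ therefore defines a smooth ergodic Gaussian noise $z$ with $z_\gamma'$ distributed as $X$. We identify the two.

As $\omega\to\infty$, we have $\Var X\to1$, $\Var X'\to7/3$ and $\Var X'''\to\infty$. Hence $n_\I\to\infty$ and $\eta_\I\to0$, while $n_\II$ has a finite positive limit that does not depend on $A_\II$.

In the gaps, the candidates of test I are the zeros of $X''$. By the weighted Rice formula (Aza\"is and Wschebor, 2009, Theorem 6.4), the proportion of their intensity for which the recentered path satisfies an open condition $H$ is
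\[
Q(H)=E\{|X'''(0)|\mathbf 1_H\mid X''(0)=0\}\big/E|X'''(0)| .
\]

\medskip\noindent\emph{Test II.} Put $\alpha'=\alpha/(1-\alpha)$. By \eqref{eq:facts} and the uniform convergence in Section \ref{sec:proof}, its BH cutoff tends in probability to $x_\II=\alpha A_\II/\{A_\II+(1-\alpha)n_\II\}$. There is a constant $C$, depending only on $\alpha$, such that for large $\omega$
\begin{equation}\label{eq:II}
x_\II\ge A_\II/C,\qquad V_\II/L\to n_\II x_\II\ge\alpha'A_\II-CA_\II^2 .
\end{equation}
For small $A_\II$, define $u>0$ by $4e^{-u^2/2}=A_\II/C$. By \eqref{eq:F}, $F_\II(u)\le2e^{-u^2/2}+o_\omega(1)<x_\II$ for large $\omega$. So, with probability tending to one, every maximum of $X$ above $u$ in a gap is rejected.

\medskip\noindent\emph{Many candidates are deleted.} Let $H=\{X(0)>\max(u,X(\gamma),X(-\gamma))\}$. As $\omega\to\infty$, the standardized $X'''(0)$ becomes independent of $X(0)$ and $X(\pm\gamma)$. Hence $Q(H)$ tends to the probability of $H$ under the centered Gaussian law with covariance $\Gamma(s,t)=\psi(s-t)-\psi''(s)\psi''(t)/100$. Call this probability $2\delta$. We have $\Gamma(0,0)=1-49/900>0.9$ and
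\[
\Gamma(0,0)-\Gamma(0,\pm\gamma)=\int_1^2(1-\cos\gamma\nu)\Big(1-\frac{7\nu^2}{300}\Big)d\nu>0 .
\]
Regressing $X(0)-X(\pm\gamma)$ on $X(0)$ gives $2\delta\sim1-\Phi(u/\sqrt{\Gamma(0,0)})$ as $u\to\infty$. Since $A_\II^2=16C^2e^{-u^2}$, it follows that $\delta/A_\II^2\to\infty$ as $A_\II\to0$.

Put $\kappa=\alpha'A_\I+2CA_\II^2$, so that $\kappa-\alpha(A_\I+\kappa)=2(1-\alpha)CA_\II^2$. We can now fix $A_\II$ so small that
\begin{equation}\label{eq:kappa}
(1-\delta)\kappa<\alpha(A_\I+\kappa)\qquad\text{and}\qquad\kappa<\alpha(A_\I+2A_\II+\kappa).
\end{equation}
A candidate that satisfies $H$ and is more than $\gamma$ from the ends of its gap lies within $\gamma$ of a rejected maximum, so it is deleted. Such positions make up $5/6$ of each full gap. By Lemma \ref{lem:lln} and Section \ref{sec:proofmix}, for large $\omega$ there are at most $\{A_\I+(1-\delta)n_\I\}L+o_P(L)$ survivors.

\medskip\noindent\emph{High candidates survive.} Put $x=\kappa/n_\I$ and $u'=F_\I^{-1}(x)$. For large $\omega$, \eqref{eq:F} gives $F_\I\ge1-\Phi$ on $[0,\infty)$. Thus $u'\to\infty$ and $x\ge1-\Phi(u')$.

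Let $M$ be the average of $|X''|$ over $[-2\gamma,2\gamma]$. If $|X'(0)|>u'$ and $X'$ vanishes in that interval, then $M>25u'$. Given $X''(0)=0$, each $X''(s)$ is centered with variance at most $100$. Jensen's inequality therefore gives $E\{e^{M^2/400}\mid X''(0)=0\}\le\sqrt2$. By the Cauchy--Schwarz and Markov inequalities,
\[
Q(M>25u')\le2e^{-25u'^2/32}=x\cdot o_\omega(1).
\]
By Lemma \ref{lem:lln}, at least $\{\kappa-o_\omega(1)\}L-o_P(L)$ candidates in the gaps have p-value less than $x$ and no zero of $X'$ within $2\gamma$.

Such a candidate can be deleted only by a test II candidate lying in a window, within $2\gamma$ of its edge. By Lemma \ref{lem:zeros} with $r=0$, a given window has one with probability tending to zero. The number of zeros of $X''$ within $2\gamma$ of the window has a fixed integrable law. So these deletions number $o_P(L)$ in total.

\medskip\noindent\emph{Conclusion.} The following bounds hold up to errors $o_\omega(1)+o_P(1)$. Under (a), $mx/L\le(1-\delta)\kappa$ and $R(x)/L\ge A_\I+\kappa$. Under (b), $mx/L\le\kappa$ and $R(x)/L\ge A_\I+2A_\II+\kappa$. For the last bound, the three-point argument of Section \ref{sec:proof}, applied at the extrema $\pm\gamma$ of $w'$, gives two candidates of diverging height at each jump.

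For large $\omega$, \eqref{eq:kappa} and \eqref{eq:facts} show that in both cases the cutoff is at least $x$ with probability tending to one. With \eqref{eq:II}, the total number $V$ of false rejections then satisfies
\[
V/L\ge\kappa+\alpha'A_\II-CA_\II^2-o_\omega(1)-o_P(1)=\alpha'A+CA_\II^2-o_\omega(1)-o_P(1).
\]
There are at most $AL+o_P(L)$ true rejections. For a sufficiently large fixed $\omega$, we conclude that $\liminf\FDR>\alpha'/(1+\alpha')=\alpha$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.

Blum, J. R. and Hanson, D. L. (1960). On the mean ergodic theorem for subsequences. \emph{Bull. Amer. Math. Soc.} 66, 308--311.

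Cheng, D., He, Z. and Schwartzman, A. (2020). Multiple testing of local extrema for detection of change points. \emph{Electron. J. Statist.} 14, 3705--3729.

Cheng, D. and Schwartzman, A. (2017). Multiple testing of local maxima for detection of peaks in random fields. \emph{Ann. Statist.} 45, 529--556.

Cornfeld, I. P., Fomin, S. V. and Sinai, Ya. G. (1982). \emph{Ergodic Theory}. Springer.

Cram\'er, H. and Leadbetter, M. R. (1967). \emph{Stationary and Related Stochastic Processes}. Wiley.

Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

He, Z., Cheng, D. and Zhao, Y. (2023). Multiple testing of local extrema for detection of structural breaks in piecewise linear models. arXiv:2308.04368; accepted by \emph{Statistica Sinica}, doi:10.5705/ss.202025.0113.

Jones, L. K. (1971). A mean ergodic theorem for weakly mixing operators. \emph{Adv. Math.} 7, 211--216.

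Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. \emph{Mem. Fac. Sci. Kyushu Univ. A} 4, 45--106.

Schwartzman, A., Gavrilov, Y. and Adler, R. J. (2011). Multiple testing of local maxima for detection of peaks in 1D. \emph{Ann. Statist.} 39, 3290--3319.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Statist. Soc. B} 66, 187--205.

\endgroup
\end{document}
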